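# Sharp Excess-Error Bounds between Average Precision and Pairwise Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho and Krähenbühl bound the detection error, one minus average precision, from above and below by the pairwise ranking error. When positives and negatives overlap, part of both errors is unavoidable, and even the best bounds of this form leave a gap for an optimal detector. We extend their theorem to the excess of both errors over the Bayes optimum. Let $\varepsilon$ be the excess ranking error times the class imbalance, and let $L^*$ be the optimal detection error. We show that the worst-case excess detection error has order $\min\{1,\ \varepsilon\log(1+1/\varepsilon)+\sqrt{L^*\varepsilon}\}$. Given a bound on the optimal ranking error, our upper bound is tight within a factor of 3 and our lower bound within a factor of 12, for every imbalance. Both are exact on separable data, and both have optimal leading constants.

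## 1 Introduction

Detectors are judged by average precision (AP), but learning theory has much more to say about the pairwise ranking error $R=1-\mathrm{AUC}$. The main theorem of Cho and Krähenbühl [3] connects the two. For a class with negative-to-positive ratio $\alpha$, it confines the detection error $L=1-\mathrm{AP}$ to an interval that depends on $\alpha$ and $R$. Mihelich et al. [6] later determined the exact interval. No further progress is possible in terms of $\alpha$ and $R$ alone.

These results do not distinguish the mistakes of a detector from the ambiguity of its data. With overlapping classes, the best detector has errors $R^*>0$ and $L^*>0$. Training can only reduce $\Delta=R-R^*$, and the known interval does not shrink to a point as $\Delta\to0$.

In this paper, we bound $L-L^*$ on both sides in terms of $\Delta$, without assumptions on the distribution. The upper bound is the exact separable bound plus a noise term $(\log4)\,\alpha\sqrt{2R^*\Delta}$, and the constant $\log 4$ cannot be lowered. The lower bound is that of [3] divided by an explicit noise factor. We also find the exact range of $L^*$ given $R^*$. Examples with four input points, together with the separable case, show that the bounds are tight.

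## 2 Related works

**AP and AUC.** Davis and Goadrich [4] relate dominance of ROC curves to dominance of precision-recall curves. Boyd et al. [2] compute the smallest AP at a given imbalance. The closest works to ours are [3], whose formulation we use, and [6], which gives the largest and smallest AP at a given AUC. We take that range as known. It is the case $R^*=0$ of our theorem.

**Excess errors.** Agarwal [1] bounds $\Delta$ by the excess risk of strongly proper losses such as cross-entropy. Pu et al. [7] transfer excess errors between AUC and NDCG on finite lists, with constants that depend on the list length. Ma et al. [5, Theorem 1] show that well-specified scores with error $O_P(r_n)$ have AUC regret $O_P(r_n)$ and AP regret $O_P(\sqrt{\alpha r_n})$.

A bound of order $\sqrt{\alpha\Delta}$ also follows by applying the variational lemma of [3] to a difference of ROC curves. We include that bound but do not claim it as new. Our theorem improves on it by an unbounded factor as $L^*$ and $\alpha\Delta$ tend to zero.

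**Techniques.** The shape of our upper bound resembles the optimistic rates of Srebro et al. [8]. Level-set decompositions, single-crossing arguments and the Neyman–Pearson optimality of the posterior are classical. The main new step is Lemma 2.

## 3 Preliminary

**Detection metrics.** Fix a class with positive distribution $P$, negative distribution $Q$ and negative-to-positive ratio $\alpha>0$. A detector is a measurable score $s$ with values in $[0,1]$. We break ties with an independent $\xi\sim\mathrm{Unif}[0,1]$, so that an input $x$ is retrieved at recall
$$B=P(s>s(x))+\xi\,P(s=s(x)).$$
For $x\sim P$, the variable $B$ is uniform on $[0,1]$. The *curve* of the detector is its false positive rate at recall $\beta$, namely $g(\beta)=\Pr_{x\sim Q}(B\le\beta)$.

**Definition 1 (Detection and ranking error).**
$$L(g)=\int_0^1\frac{\alpha g(\beta)}{\beta+\alpha g(\beta)}\,d\beta,\qquad R(g)=\int_0^1g(\beta)\,d\beta .$$

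These are the errors of [3], extended to tied scores. Every nondecreasing $g:[0,1]\to[0,1]$ is almost everywhere the curve of a detector on a separable problem. To see this, place positives and negatives on disjoint copies of $[0,1]$ and use the score $1-x$. Let the positives be uniform, and let the negatives have distribution function $g$, with any remaining mass at $1$.

**Definition 2 (Excess errors).** Let $g^*$ be the curve of the posterior probability of the class. Put $L^*=L(g^*)$ and $R^*=R(g^*)$. For a detector with errors $L$ and $R$, put
$$\Delta=R-R^*,\qquad\varepsilon=\alpha\Delta .$$

Every detector satisfies $g\ge g^*$, and $R^*\le\frac12$ (Lemma 1). In particular, $\Delta=0$ implies $L=L^*$.

**Known bounds.** Logarithms are natural. Define
$$\ell_\alpha(\tau)=\alpha\log\frac{1+\alpha}{1+\alpha-\tau},\qquad S(\varepsilon)=\min\Big\{\sqrt{\tfrac23\varepsilon},\ 1-\frac{8}{9(1+2\varepsilon)}\Big\}.$$

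**Theorem 1 (Cho and Krähenbühl [3, Theorem 2]).** $\ell_\alpha(R)\le L\le S(\alpha R)$.

The curve $1_{[1-R,1]}$ attains the lower bound. The best possible upper bound, studied in [6], is
$$U_\alpha(\tau)=\sup\{L(g):\ g:[0,1]\to[0,1]\text{ nondecreasing},\ R(g)=\tau\}.$$
We need only this definition and the estimate
$$\varepsilon\log(1+1/\varepsilon)\le U_\alpha(\Delta)\le\varepsilon\log(1+1/\varepsilon)+\varepsilon. \tag{1}$$
The left side is the error of the constant curve. For the right side, let $h=\alpha g$ have integral $\varepsilon$. Monotonicity gives $(1-\beta)h(\beta)\le\varepsilon$, that is, $h\le\varepsilon+\beta h$. Hence $\frac h{\beta+h}\le\frac{\varepsilon}{\beta+\varepsilon}+h$, and integration gives (1).

## 4 Excess-Error Bounds

We split the detection error as $L=L^*+(L-L^*)$. Section 4.1 bounds the second term, and Section 4.2 bounds the first. Section 4.3 averages over classes.

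### 4.1 Excess Detection Error Bound

**Theorem 2 (Excess AP – excess ranking bound).** For all $P$, $Q$ and $\alpha$, every detector with $\Delta>0$ satisfies
$$L-L^*\ \ge\ \frac{\ell_\alpha(\Delta)}{1+\alpha\min\{1,\,2R^*/\Delta\}}, \tag{2}$$
$$L-L^*\ \le\ \min\Big\{U_\alpha(\Delta)+(\log4)\sqrt{2\alpha R^*\varepsilon},\ \ S(\varepsilon)\Big\}, \tag{3}$$
$$L-L^*\ \le\ U_\alpha(\Delta)+4.3\sqrt{L^*\varepsilon}. \tag{4}$$

For $R^*=0$, this is the exact range $\ell_\alpha(R)\le L\le U_\alpha(R)$. Since every curve occurs on a separable problem, Theorem 2 contains Theorem 1. Bound (4) matters for rare classes, where a few hard positives can make $\alpha R^*$ large while $L^*$ stays small.

The proof is in Appendices A and B, and the idea is as follows. The difference $g-g^*$ has area $\Delta$, but it need not be monotone, so $U_\alpha$ does not apply to it. We slice the likelihood ratio into level sets. This writes $g-g^*$ as a monotone function plus a mixture of unimodal Lipschitz functions. We then spread each unimodal function to the right, which makes it monotone and preserves its area. The spread functions add up to a valid curve with ranking error $\Delta$. What they fail to cover is controlled by the sizes of the level sets, and the squares of these sizes integrate to $2R^*$.

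### 4.2 Bayes Error Bound

**Theorem 3 (Exact range of the optimal error).** Let $\zeta=2R^*\in(0,1)$. Then
$$\frac{\alpha\zeta}{\alpha+\zeta}\Big(1-\frac{1-\zeta}{\alpha+\zeta}\log\frac{1+\alpha}{1-\zeta}\Big)\ \le\ L^*\ \le\ \frac{\alpha\zeta}{1+\alpha\zeta},$$
and both bounds are attained. For $\zeta\in\{0,1\}$, the right side equals $L^*$.

The proof, in Appendix C, uses the convexity of $g^*$.

Together, Theorems 2 and 3 can narrow the interval for $L$ beyond what $\alpha$ and $R$ allow. For example, take $\alpha=100$, $R^*=10^{-4}$ and $R=1.01\cdot10^{-4}$.

| Bound | Lower end | Upper end |
|---|---|---|
| Theorem 1 | $1.0\cdot10^{-4}$ | $0.083$ |
| Exact range given $\alpha,R$ | $1.0\cdot10^{-4}$ | at least $0.046$ |
| Theorems 2 and 3, given $\alpha,R,R^*$ | $1.9\cdot10^{-4}$ | $0.023$ |

### 4.3 Mean Average Precision

**Corollary 1.** Let $\bar\varepsilon>0$ be the mean of $\alpha_c(R_c-R_c^*)$ over all classes $c$, and let $\mathrm{mAP}^*$ be the optimal mean AP. Then
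$$\mathrm{mAP}^*-\mathrm{mAP}\le\bar\varepsilon\log(1+1/\bar\varepsilon)+\bar\varepsilon+4.3\sqrt{(1-\mathrm{mAP}^*)\,\bar\varepsilon}.$$

*Proof.* Insert (1) into (4) and average over classes. Apply Jensen's inequality to the concave function $\varepsilon\log(1+1/\varepsilon)$, and Cauchy–Schwarz to the last term. ∎

## 5 Tightness

Bounds (2) and (3) remain valid when $R^*$ is replaced by any $r\ge R^*$. Denote the resulting right sides by $\mathrm{Low}(\alpha,r,\Delta)$ and $\mathrm{Up}(\alpha,r,\Delta)$. Let $W^-$ and $W^+$ be the infimum and supremum of $L-L^*$ over all problems and detectors with ratio $\alpha$, $R^*\le r$ and $R-R^*=\Delta$.

**Theorem 4 (Tightness).** Let $\alpha>0$, $r\in[0,\frac12]$ and $\Delta\in(0,1]$.

1. $\frac13\mathrm{Up}\le W^+\le\mathrm{Up}$.
2. For every $\alpha$, bound (3) fails if $\log4$ is replaced by a smaller constant.
3. If $2r+\Delta\le1$, then $\mathrm{Low}\le W^-\le12\,\mathrm{Low}$.
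4. For fixed $\alpha$ and $r>0$, we have $W^-/\mathrm{Low}\to1$ as $\Delta\to0$.

The condition in part 3 loses nothing. The reversed detector has ranking error $1-R\ge R^*$, so $2R^*+\Delta\le1$ always holds.

Part 1 also shows that (4) has the right order. Theorem 3 gives $L^*\le\frac\alpha{1+\alpha}$ and $L^*\le2\alpha R^*$. Fix $\lambda\le\frac\alpha{1+\alpha}$ and take $r=\lambda/(2\alpha)$. Then the worst excess over problems with $L^*\le\lambda$ equals
$$\min\{1,\ \varepsilon\log(1+1/\varepsilon)+\sqrt{\lambda\varepsilon}\}$$
up to absolute constants. Appendix D gives the constructions.

## 6 Conclusion

We extended the AP–ranking bound to excess errors and determined how it depends on imbalance and noise. On separable data, the worst-case excess detection error is nearly linear in the excess ranking error. Overlap between the classes adds a term of order $\sqrt{L^*\varepsilon}$. For positive noise, we determine the extreme values $W^\pm$ up to the factors in Theorem 4, and their exact values remain open. As in [3], the results concern probabilistic AP, which does not model box regression or duplicate detections.

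## References

1. S. Agarwal. Surrogate regret bounds for bipartite ranking via strongly proper losses. JMLR, 2014.
2. K. Boyd, V. Santos Costa, J. Davis, C. D. Page. Unachievable region in precision-recall space and its effect on empirical evaluation. ICML, 2012.
3. J. H. Cho, P. Krähenbühl. Long-tail detection with effective class-margins. ECCV, 2022. arXiv:2301.09724.
4. J. Davis, M. Goadrich. The relationship between precision-recall and ROC curves. ICML, 2006.
5. Z. Ma, P. Lyu, A. R. Zhang. When does synthetic data augmentation improve score-based imbalanced classification? arXiv:2606.26053, 2026.
6. M. Mihelich, F. Castagnos, C. Dognin. Interplay of ROC and precision-recall AUCs: theoretical limits and practical implications in binary classification. ICML, PMLR 235:35639–35646, 2024.
7. Y. Pu, D. Lian, E. Chen. Beyond surrogates: a quantitative analysis for inter-metric relationships. arXiv:2603.07671, 2026.
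8. N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.

## Appendix A. Layers of a Detector

We repeatedly use the following single-crossing rule.

**(SC)** Suppose that $\int u=0$, that $u\ge0$ before a point $t_1$, and that $u\le0$ after it. Then $\int u\omega\ge0$ for every nonincreasing $\omega$ for which $u\omega$ is integrable.

Indeed, $u\cdot(\omega-\omega(t_1))\ge0$. If $t_1$ is an endpoint, then $u=0$ almost everywhere.

Write the Lebesgue decomposition of $Q$ as $Q=fP+Q_0$, with $f$ finite and $Q_0\perp P$. Put $z(\kappa)=P(f>\kappa)$. This function is nonincreasing. If $|Q_0|$ denotes the total mass of $Q_0$, then
$$|Q_0|+\int_0^\infty z(\kappa)\,d\kappa=1. \tag{5}$$

Call $H:[0,1]\to[0,\infty)$ a *$z$-layer* if it is 1-Lipschitz, vanishes at $0$ and $1$, is nondecreasing on $[0,1-z]$, and is nonincreasing on $[1-z,1]$.

**Lemma 1.** For $\beta<1$,
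$$g^*(\beta)=\int_0^\infty(\beta-1+z(\kappa))_+\,d\kappa .$$
Hence $g^*$ is convex, $g^*(0)=0$, $g^*(\beta)\le\beta$, and $2R^*=\int_0^\infty z^2\,d\kappa$. For every detector,
$$g-g^*=g_0+\int_0^\infty H_\kappa\,d\kappa\quad\text{on }[0,1),$$
where $g_0$ is nondecreasing with values in $[0,|Q_0|]$, and $H_\kappa$ is a $z(\kappa)$-layer.

*Proof.* Put $G_\kappa(\beta)=\Pr_{x\sim P}(f(x)>\kappa,\ B\le\beta)$ and $g_0(\beta)=(Q_0\times\mathrm{Unif})(B\le\beta)$. By Tonelli's theorem, $g=g_0+\int G_\kappa\,d\kappa$.

Since $B$ is uniform under $P$, the function $G_\kappa$ is nondecreasing and 1-Lipschitz, with $G_\kappa(0)=0$ and $G_\kappa(1)=z(\kappa)$. Therefore
$$H_\kappa(\beta)=G_\kappa(\beta)-(\beta-1+z(\kappa))_+$$
is a $z(\kappa)$-layer.

It remains to identify $g^*$. Take a set $X_0$ with $P(X_0)=1$ and $Q_0(X_0)=0$. The posterior is $1/(1+\alpha f)$ on $X_0$ and $0$ elsewhere. For this score, $B=1$ outside $X_0$, so $g_0=0$ on $[0,1)$. On $X_0$, the event $\{f>\kappa\}$ is contained in $\{B\ge1-z(\kappa)\}$. Both events have probability $z(\kappa)$ under $P$, so they agree almost surely. Thus $G_\kappa(\beta)=(\beta-1+z(\kappa))_+$ for the posterior. Finally, $(\beta-1+z)_+\le\beta z$ and (5) give $g^*(\beta)\le\beta$. ∎

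**Lemma 2 (Spreading a layer).** Let $H$ be a $z$-layer with $E=\int_0^1H$. There are $M,F\ge0$ with $H\le M+F$ such that

- (i) $M$ is nondecreasing, $M\le z$, and $\int_0^1M=E$;
- (ii) $F(\beta)\le zH(\beta)/(1-\beta)$ for $\beta<1$;
- (iii) $\int_0^1F(\beta)\,d\beta/\beta\le(\log4)\,z\sqrt E$.

*Proof.* Assume $H\not\equiv0$, since otherwise $M=F=0$ works. Put $b=1-z$ and $t_0=H(b)\le\min\{b,z\}$. For $0<t<t_0$, the set $\{H\ge t\}$ is an interval $[x(t),y(t)]$ containing $b$. Its width $w=y-x$ satisfies $\int_0^{t_0}w=E$. Since $H$ equals $t$ at both endpoints and is 1-Lipschitz,
$$x\ge t,\qquad b+t_0-t\le y\le1-t,\qquad w\ge2(t_0-t),\qquad w(t)+2t\text{ is nonincreasing}. \tag{6}$$

Define
$$M(\beta)=\int_0^{t_0}\frac{y-x}{1-x}\,1_{[x,1]}(\beta)\,dt,\qquad F(\beta)=\int_0^{t_0}\frac{1-y}{1-x}\,1_{[x,y]}(\beta)\,dt .$$
The two fractions sum to one, and $H=\int_0^{t_0}1_{[x,y]}\,dt$. Hence $H\le M+F$. The function $M$ is nondecreasing, is at most $t_0\le z$, and has integral $\int w=E$. This is (i). For $\beta\in[x,y]$ we have $\frac{1-y}{1-x}\le\frac z{1-\beta}$, which gives (ii).

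The integral in (iii) equals
$$I=\int_0^{t_0}\frac{1-y}{1-x}\log\frac yx\,dt.$$
We bound it in three steps.

*Step 1: move each interval to the left.* For fixed $w$, the function $v\mapsto v\log\frac v{v-w}=\sum_{k\ge1}\frac{w^k}{kv^{k-1}}$ decreases on $(w,\infty)$. Since $y\ge t+w$,
$$y\log(y/x)\le(t+w)\log(1+w/t).$$
Also, by (6),
$$y(1-x)-(t+w)(1-t)=(x-t)(1-t-y)\ge0.$$
Dividing gives $\frac{\log(y/x)}{1-x}\le\frac{\log(1+w/t)}{1-t}$. Since $1-y\le z-t_0+t$, we obtain
$$I\le\int_0^{t_0}\frac{z-t_0+t}{1-t}\,\log(1+w/t)\,dt .$$

*Step 2: extract the factor $z$.* The fraction equals $\frac{1+z-t_0}{1-t}-1$, so it is convex in $t$. Its value at $0$ is $z-t_0$. Its value at $t_0$ is $\frac z{1-t_0}$, which is at most $z+t_0$ because $z\le1-t_0$. The fraction is therefore at most $z+2t-t_0$. As $\log(1+w/t)$ is nonincreasing, (SC) with $u=t_0-2t$ yields
$$I\le z\int_0^{t_0}\log(1+w/t)\,dt .$$

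*Step 3: compare with a triangle.* Let $\sigma=\sqrt E$. By (6), $\sigma\ge t_0$. Extend $w$ by zero to $(0,\sigma)$ and put $w_0(t)=2(\sigma-t)$. The function $w-w_0$ has integral zero, is nonincreasing on $(0,t_0)$, and is negative on $(t_0,\sigma)$. It thus has the sign pattern required by (SC). Concavity of the logarithm gives
$$\log(1+w/t)\le\log\frac{2\sigma-t}{t}+\frac{w-w_0}{2\sigma-t}.$$
Over $(0,\sigma)$, the first term integrates to $\sigma\log4$. The second has a nonpositive integral, by (SC) with $\omega=-1/(2\sigma-t)$. This proves (iii). ∎

## Appendix B. Excess AP – Excess Ranking Bound

This section proves Theorem 2. Put $\delta=g-g^*$ and $\rho(\beta)=g^*(\beta)/\beta$. By Lemma 1, $0\le\delta\le1$, and $\rho$ is nondecreasing with values in $[0,1]$. We have $\int\delta=\Delta$ and
$$L-L^*=\int_0^1\frac{\alpha\delta}{(1+\alpha\rho)(\beta+\alpha g)}\,d\beta . \tag{7}$$

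**The lower bound (2).** Use $g\le1$ in (7), and then (SC) with $u=\delta-1_{[1-\Delta,1]}$. This gives
$$L-L^*\ge\int_{1-\Delta}^1\frac{\alpha\,d\beta}{(1+\alpha\rho)(\beta+\alpha)} .$$
The function $m(\beta)=\frac{\alpha}{(\beta+\alpha)\ell_\alpha(\Delta)}$ is a decreasing probability density on $[1-\Delta,1]$. By Jensen's inequality,
$$L-L^*\ge\frac{\ell_\alpha(\Delta)}{1+\alpha\int\rho m}.$$
Clearly $\int\rho m\le1$. Now apply (SC) twice with $\omega=-\rho$, first with $u=m-1/\Delta$ on $[1-\Delta,1]$ and then with $u=1-2\beta$ on $[0,1]$:
$$\int\rho m\le\frac1\Delta\int_{1-\Delta}^1\rho\le\frac1\Delta\int_0^1\rho\le\frac2\Delta\int_0^1\beta\rho=\frac{2R^*}\Delta .$$
This proves (2).

**The upper bound $S(\varepsilon)$.** Put $\phi_\beta(v)=v/(\beta+v)$ for $v\ge0$. This function is increasing, subadditive, and at most $v/\beta$. Since $g\ge\delta$ and $\rho\ge0$, (7) gives
$$L-L^*\le\int_0^1\phi_\beta(\alpha\delta)\,d\beta. \tag{8}$$
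For $a,\lambda>0$ and $v\ge0$,
$$\frac v{a+v}\le\lambda v+\big(1-\sqrt{\lambda a}\big)_+^2,\qquad\text{and}\qquad\int_0^\infty\big(1-\sqrt{\lambda a}\big)_+^2\,da=\frac1{6\lambda}. \tag{9}$$
For $\lambda a\ge1$, the inequality follows from $v/a\le\lambda v$. Otherwise it follows from $\frac a{a+v}+\lambda(a+v)\ge2\sqrt{\lambda a}$. It is the dual form of [3, Lemma 1].

Taking $a=\beta$ bounds (8) by $\lambda\varepsilon+\frac1{6\lambda}$. Dropping the positive part bounds it by $\lambda\varepsilon+1-\frac43\sqrt\lambda+\frac\lambda2$. Minimizing each expression over $\lambda$ gives the two terms of $S(\varepsilon)$.

**The upper bound in terms of $R^*$.** Apply Lemma 2 to each $H_\kappa$ to obtain $M_\kappa$, $F_\kappa$ and $E_\kappa$. Their defining formulas are jointly measurable in $\kappa$ and $\beta$. Put
$$\tilde g=g_0+\int_0^\infty M_\kappa\,d\kappa .$$
By (i) and (5), $\tilde g$ is nondecreasing with values in $[0,1]$. Its integral is $\int g_0+\int E_\kappa\,d\kappa=\Delta$. Therefore $L(\tilde g)\le U_\alpha(\Delta)$. Since $\delta\le\tilde g+\int F_\kappa\,d\kappa$, subadditivity in (8) gives
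$$L-L^*\le U_\alpha(\Delta)+J,\qquad J=\int_0^1\phi_\beta\Big(\alpha\int_0^\infty F_\kappa(\beta)\,d\kappa\Big)d\beta . \tag{10}$$
By (iii), Cauchy–Schwarz and Lemma 1,
$$J\le\alpha(\log4)\int_0^\infty z(\kappa)\sqrt{E_\kappa}\,d\kappa\le\alpha(\log4)\sqrt{2R^*\Delta}=(\log 4)\sqrt{2\alpha R^*\varepsilon}.$$
This completes the proof of (3).

**The upper bound in terms of $L^*$.** Choose $\kappa_0$ with $\alpha\int_0^{\kappa_0}z\,d\kappa=1$. If no finite $\kappa_0$ exists, put $\kappa_0=\infty$. Let
$$N=\alpha\int_0^{\kappa_0}z^2\,d\kappa,\qquad\varepsilon_1=\alpha\int_0^{\kappa_0}E_\kappa\,d\kappa,\qquad\varepsilon_2=\alpha\int_{\kappa_0}^\infty E_\kappa\,d\kappa .$$
Then $\varepsilon_1+\varepsilon_2\le\varepsilon$. The function $h(\beta)=\alpha\int_0^{\kappa_0}(\beta-1+z)_+\,d\kappa$ is at most $\min\{1,\alpha g^*\}$ and has integral $N/2$. Hence
$$L^*\ge\int_0^1\frac h{\beta+h}\,d\beta\ge\frac N4 .$$

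Split $J$ at $\kappa_0$ by subadditivity. As above, the layers with $\kappa\le\kappa_0$ contribute at most $(\log4)\sqrt{N\varepsilon_1}$.

For $\kappa>\kappa_0$, monotonicity of $z$ gives $N\ge z(\kappa)\,\alpha\int_0^{\kappa_0}z=z(\kappa)$. By (ii),
$$\alpha\int_{\kappa_0}^\infty F_\kappa\,d\kappa\le\frac{v}{1-\beta},\qquad\text{where } v=N\alpha\int_{\kappa_0}^\infty H_\kappa\,d\kappa\ \text{ and }\int_0^1v=N\varepsilon_2 .$$
Use (9) with $a=\beta(1-\beta)\ge\frac12\min\{\beta,1-\beta\}$. These layers contribute at most
$$\int_0^1\frac{v}{\beta(1-\beta)+v}\,d\beta\le\inf_{\lambda>0}\Big(\lambda N\varepsilon_2+\frac2{3\lambda}\Big)=\sqrt{\tfrac83N\varepsilon_2}.$$
By Cauchy–Schwarz and $N\le4L^*$,
$$J\le\sqrt{\big((\log4)^2+\tfrac83\big)N\varepsilon}\le4.3\sqrt{L^*\varepsilon}.$$
With (10), this proves (4). ∎

## Appendix C. Bayes Error Bound

This section proves Theorem 3. We describe examples by lists of *blocks* $(p_i,n_i)$. Each block is one input point with $P$-mass $p_i$ and $Q$-mass $n_i$, and the detector scores the blocks in decreasing order. Its curve $g$ is the polygon with increments $(p_i,n_i)$. The curve $g^*$ has the same increments, sorted by increasing slope.

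Let $g_1,g_2\ge0$ be convex and vanish at $0$. Then
$$L(g_1)-L(g_2)=\int_0^1(g_1-g_2)\,\frac{\alpha}{\beta(1+\alpha g_1/\beta)(1+\alpha g_2/\beta)}\,d\beta ,$$
and the weight is nonincreasing. Thus $L(g_1)\ge L(g_2)$ whenever $g_1-g_2$ satisfies the hypothesis of (SC).

The functions $g^*$, $g_+(\beta)=\zeta\beta$ and $g_-(\beta)=(\beta-1+\zeta)_+/\zeta$ all have integral $\zeta/2$.

- The difference $g_+-g^*=\beta(\zeta-\rho)$ has the required sign pattern because $\rho$ is nondecreasing.
- The difference $g^*-g_-$ is nonnegative on $[0,1-\zeta]$, is convex on $[1-\zeta,1)$, and has a nonpositive limit at $1$. It therefore has the same sign pattern.

Hence $L(g_-)\le L^*\le L(g_+)$. The stated bounds are
$$L(g_+)=\frac{\alpha\zeta}{1+\alpha\zeta},\qquad L(g_-)=\zeta\int_0^1\frac{\alpha v\,dv}{1-\zeta+(\alpha+\zeta)v}.$$
The blocks $(1,\zeta),(0,1-\zeta)$ give $g^*=g_+$, and the blocks $(1-\zeta,0),(\zeta,1)$ give $g^*=g_-$. For $\zeta\in\{0,1\}$, the constraint $0\le g^*\le\beta$ forces $g^*=g_+$. ∎

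## Appendix D. Tightness

This section proves Theorem 4. The inequalities $\mathrm{Low}\le W^-$ and $W^+\le\mathrm{Up}$ follow from Theorem 2.

**A swap at the top.** Let $r>0$, and put
$$K=\min\{2\alpha r,1\},\qquad q=\frac1{1+K},\qquad b=\sqrt{\frac{\varepsilon}{1-q}},\qquad k=\frac K\alpha\le1 .$$
If $b\le\frac12$, consider the blocks
$$(qb,\ kqb),\quad(b,\ 0),\quad\big(1-b-qb,\ k(1-b-qb)\big),\quad\big(0,\ 1-k(1-b)\big).$$
Here $g^*=k(\beta-b)_+$, so $R^*\le k/2\le r$. The two curves differ only on $[0,(1+q)b]$, where they enclose a parallelogram of area $kqb^2=\Delta$.

Over this interval, the precision $\beta/(\beta+\alpha g^*)$ of the optimal detector integrates to $b+q^2b+q(1-q)b\log2$. The precision of the given detector integrates to $q^2b+b-(1-q)b\log2$. Hence
$$L-L^*=(1-q^2)\,b\log2=(1+q)\sqrt{1-q}\,(\log2)\sqrt\varepsilon . \tag{11}$$

Write $V=(\log4)\sqrt{2\alpha r\varepsilon}$ and $U=U_\alpha(\Delta)$.

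- If $2\alpha r\le1$, then $q\ge\frac12$, and (11) equals $\frac12(1+q)\sqrt q\,V\ge V/2$.
- If $2\alpha r>1$, then $q=\frac12$, and (11) exceeds $0.73\sqrt\varepsilon\ge S(\varepsilon)/2$.

*Part 1.* Separable problems give $W^+\ge U$. This suffices if $S(\varepsilon)\le3U$ or $V\le2U$.

The first alternative holds whenever $\varepsilon\ge\frac1{400}$. Indeed, on $[\frac1{400},\frac14]$ the unimodal function $\sqrt\varepsilon\log(1/\varepsilon)$ exceeds $0.29>\frac13\sqrt{2/3}$, so (1) gives $3U\ge\sqrt{2\varepsilon/3}$. For $\varepsilon\ge\frac14$, (1) gives $U\ge\frac14\log5>\frac13$.

In the remaining case, $\varepsilon<\frac1{400}$ and $V>2U\ge2\varepsilon\log400$. These imply $r>0$ and $\varepsilon<K/64$. Thus $b^2\le2\varepsilon/K<\frac14$, and the construction applies. Its excess is at least $V/2\ge(U+V)/3$, or at least $S(\varepsilon)/2$. In both cases $W^+\ge\frac13\mathrm{Up}$.

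*Part 2.* Fix $\alpha$ and $0<r\le\min\{\frac12,\frac1{2\alpha}\}$, and let $\Delta\to0$. The construction applies for small $\Delta$, and $U=o(V)$ by (1). Therefore
$$\frac{L-L^*-U}{V}\to\tfrac12(1+q)\sqrt q .$$
This limit tends to $1$ as $r\to0$. Since $R^*\le r$, no constant smaller than $\log4$ is valid.

**A swap at the bottom.** For $0<a\le p\le1$ and $0\le\nu<1$, consider the blocks
$$(1-p,\ 0),\quad\big(p-a,\ \nu(p-a)/p\big),\quad(0,\ 1-\nu),\quad(a,\ \nu a/p).$$
Here $g^*=\frac\nu p(\beta-1+p)_+$ and $\delta=(1-\nu)1_{[1-a,1]}$. Thus $R^*=\nu p/2$, and the excess ranking error is $a(1-\nu)$.

*Part 3.* Put
$$\mu=\min\{1,2r/\Delta\},\qquad \nu=\mu/3,\qquad p=\min\{1,3\Delta\},\qquad a=\Delta/(1-\nu).$$
From $\mu\Delta\le2r\le1-\Delta$ and $\nu\le\frac13$ we get
$$\Delta\le\frac1{1+3\nu}\le\frac{1-\nu}{1+\nu}. \tag{12}$$
Hence $a\le\min\{1,\frac32\Delta\}\le p$. Also $R^*\le\mu\Delta/2\le r$.

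On $[1-a,1)$ we have $\rho\ge\nu/2$. If $p=1$, this holds because $\rho=\nu$. Otherwise $a\le p/2$, so $g^*\ge\nu/2$. It follows that $1+\alpha\rho\ge(1+\alpha\mu)/6$.

Substitute $\beta=1-t/(1-\nu)$ with $t\in[0,\Delta]$. By (12), $\beta\ge(1-t)/2$. Also $g\ge1-\nu\ge\frac12$. So (7) gives
$$L-L^*\le\frac{12}{1+\alpha\mu}\int_0^\Delta\frac{\alpha\,dt}{1+\alpha-t}=12\,\mathrm{Low}.$$

*Part 4.* For small $\Delta$, take $p=2r$, $a=\sqrt\Delta$ and $\nu=1-\sqrt\Delta$. Then $R^*\le r$. As $\Delta\to0$, the quantities $\beta$, $\rho$ and $g$ tend to $1$ uniformly on $[1-a,1)$. By (7),
$$L-L^*\sim\frac{\alpha\Delta}{(1+\alpha)^2}\sim\frac{\ell_\alpha(\Delta)}{1+\alpha},$$
and the last expression equals $\mathrm{Low}$ for $\Delta\le2r$. ∎
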